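\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage[numbers,sort]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\vect}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tod}{\stackrel{D}{\rightarrow}}
\newcommand{\topr}{\stackrel{\mathbb{P}}{\rightarrow}}

\begin{document}

\title{The asymptotic distribution of low-rank pre-smoothing:\\ a correction with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank pre-smoothing estimates a matrix of regression coefficients by projecting the least squares estimator onto the leading principal components of the responses. The main theorem of Tian, Gibberd, Nunes and Roy gives a Gaussian limit for this estimator. However, that theorem is false as stated, so no proof of it can be given. We exhibit a counterexample with one covariate and two responses. We then show that, for a regular centred design with nonsingular noise and an eigenvalue gap, the stated limit holds only if the coefficients vanish or no smoothing is done. We prove two replacements. The published covariance is right if the estimator is centred using the sample projection, and second moments then suffice. With the published centring and fourth moments, the limit is Gaussian with a different, explicit covariance. The proof rests on two matrix identities and Lindeberg's theorem, and quotes no result on the perturbation or distribution of eigenvectors.

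\bigskip
\noindent{\bf\em Keywords}: asymptotic normality; counterexample; multi-response model; pre-smoothing; spectral projection
\end{abstract}

\section{Introduction}

When many responses are regressed on the same covariates, ordinary least squares (OLS) has many coefficients to estimate, and it can pay to exchange some bias for a lower variance. Reduced rank regression \citep{izenman} and envelope methods \citep{cook} reduce the variance by confining the estimate to a subspace chosen from the data. The \emph{low-rank pre-smoothing} (LRPS) estimator of Tian, Gibberd, Nunes and Roy \citep{tian} uses the leading principal subspace of the responses.

Theorem 1 of \citep{tian} asserts that LRPS has the limiting distribution it would have if this subspace were known. Its proof combines a central limit theorem for covariance matrices \citep{neudecker} with limit theory for singular vectors \citep{bura}. However, a sample principal subspace fluctuates at order $n^{-1/2}$ \citep{anderson63,tyler}, just as the OLS estimator does, and this fluctuation is missing from the asserted limit. As a result the assertion is false.

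This article therefore does not prove the published statement. It disproves it, and gives a short proof of the correct limit theorem for the same estimator, with the same centring and moment assumption. The fluctuation of the subspace is read off from two facts: a spectral projection commutes with its matrix, and it equals its own square. This device is taken from McWeeny's perturbation theory for density matrices \citep{mcweeny}. We know of no earlier correction of the theorem, and of no argument for it other than the original one.

Section~\ref{sec:lrps} sets out the model and the counterexample. The corrected theorem is in Section~\ref{sec:theory}, and Sections~\ref{sec:relation} and~\ref{sec:other} relate it to the published statement and to other work. Section~\ref{sec:conc} concludes, and Appendix~\ref{app} contains the proofs.

\section{Low-rank pre-smoothing in the fixed design model}\label{sec:lrps}

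We work with the model
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $X\in\mathbb{R}^{n\times p}$ is deterministic with rows $x_t^\top$, and $B\in\mathbb{R}^{p\times q}$. The rows $e_t^\top$ of $E$ are independent copies of a vector $e^\top$ with mean zero and covariance $\Sigma_e$. The integers $p$ and $1\le k\le q$ stay fixed as $n\to\infty$. Put
\[
S_X=n^{-1}X^\top X,\qquad S_Y=n^{-1}Y^\top Y,\qquad \Sigma_y=B^\top S_XB+\Sigma_e,\qquad \bar x=n^{-1}\textstyle\sum_t x_t .
\]
For a symmetric $q\times q$ matrix $M$, let $\Pi(M)$ be the orthogonal projection onto its first $k$ eigenvectors, with eigenvalues in decreasing order and ties broken arbitrarily. All norms are Euclidean or Frobenius.

\begin{definition}[The LRPS estimator \citep{tian}]
Let $\hat B=(X^\top X)^{-1}X^\top Y$ and $\hat W_k=\Pi(S_Y)$. The LRPS estimator is $\tilde B=\hat B\hat W_k$. Its population counterpart is $BW_k$, where $W_k=\Pi(\Sigma_y)$.
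\end{definition}

Suppose that $S_X\to\Sigma_X$. Let $\Sigma=B^\top\Sigma_XB+\Sigma_e$ have eigenvalues $d_1\ge\dots\ge d_q$ and orthonormal eigenvectors $v_1,\dots,v_q$, and let $W=\sum_{i\le k}v_iv_i^\top$. Theorem 1 of \citep{tian} asserts that, if $\mathbb{E}\|e\|^4<\infty$, then
\begin{equation}\label{eq:claim}
n^{1/2}\vect(\tilde B-BW_k)\tod\mathcal{N}_{pq}(0,\Gamma_0),\qquad \Gamma_0=W\Sigma_eW\otimes\Sigma_X^{-1}.
\end{equation}
(There the symbol $W_k$ also stands for the limit $W$, and the design is taken to be mean-centred.)

\paragraph{A counterexample.}
Take $p=k=1$, $q=2$, $B=(1,0)$, $e\sim\mathcal{N}_2(0,I_2)$ and $x_t=(-1)^t$, with $n$ even. The design is centred, $S_X=1$, $\Sigma_y=\mathrm{diag}(2,1)$ and $W_k=W=\Gamma_0=\mathrm{diag}(1,0)$. Thus \eqref{eq:claim} would give $\tilde B_1\topr1$ and $n^{1/2}\tilde B_2\topr0$.

Let $\hat d_1$ be the largest eigenvalue of $S_Y=(s_{ij})$. The second coordinate of the identity $\tilde BS_Y=\hat d_1\tilde B$ gives
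\[
\tilde B_1\,n^{1/2}s_{12}=(\hat d_1-s_{22})\,n^{1/2}\tilde B_2 .
\]
Since $0\le\hat d_1-s_{22}\le s_{11}\topr2$, it would follow that $n^{1/2}s_{12}\topr0$. But the second column of $Y$ is standard Gaussian and independent of the first. Given the first column, $n^{1/2}s_{12}$ therefore has law $\mathcal{N}(0,s_{11})$, so $n^{1/2}s_{12}\tod\mathcal{N}(0,2)$. Hence \eqref{eq:claim} is false.

\subsection{Theoretical properties of the estimator}\label{sec:theory}

We make explicit two regularity conditions, both discussed after the theorem.
\begin{itemize}
\item[(A1)] $S_X\to\Sigma_X$ with $\Sigma_X$ positive definite, and $n^{-1}\max_{t\le n}\|x_t\|^2\to0$.
\item[(A2)] Either $d_k>d_{k+1}$ or $k=q$.
\end{itemize}
For symmetric $H$, define the linear map
\[
\cL(H)=\sum_{i\le k<j}\frac{v_i^\top Hv_j}{d_i-d_j}\,(v_iv_j^\top+v_jv_i^\top).
\]
If $\bar x\to\mu$, let $Z\in\mathbb{R}^{p\times q}$ and $U=U^\top\in\mathbb{R}^{q\times q}$ be jointly Gaussian with mean zero and
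\begin{equation}\label{eq:cov}
\begin{gathered}
\Cov(\vect Z)=\Omega:=\Sigma_e\otimes\Sigma_X,\qquad \Cov(\vect U)=\Cov\{\vect(ee^\top)\},\\
\Cov(\vect Z,\vect U)=\mathbb{E}\{(e\otimes\mu)\vect(ee^\top)^\top\}.
\end{gathered}
\end{equation}
Finally, with $c_{ij}=\vect\{B(v_iv_j^\top+v_jv_i^\top)\}$, define the positive semi-definite matrices
\[
F=W\otimes\Sigma_X^{-1},\qquad K=\sum_{i\le k<j}\frac{c_{ij}c_{ij}^\top}{d_i-d_j},\qquad R=\Cov[\vect\{B\cL(ee^\top)\}].
\]
In this notation the published covariance is $\Gamma_0=F\Omega F$.

\begin{theorem}[Corrected asymptotic distribution of LRPS]\label{thm}
Assume model \eqref{eq:model}, (A1) and (A2).
\begin{itemize}
\item[(a)] With no further moment assumption, $n^{1/2}\vect(\tilde B-B\hat W_k)\tod\mathcal{N}_{pq}(0,\Gamma_0)$.
\item[(b)] If $\mathbb{E}\|e\|^4<\infty$ and $\bar x\to\mu$, then
\begin{equation}\label{eq:limit}
n^{1/2}(\tilde B-BW_k)\tod\Sigma_X^{-1}ZW+B\cL(B^\top Z+Z^\top B+U).
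\end{equation}
In particular, if $\mu=0$, as for a centred design, then
\begin{equation}\label{eq:gamma}
n^{1/2}\vect(\tilde B-BW_k)\tod\mathcal{N}_{pq}(0,\Gamma),\qquad \Gamma=(F+K)\Omega(F+K)+R .
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Part (a) keeps the covariance of \eqref{eq:claim} and changes the centring, whilst part (b) keeps the centring and changes the covariance. The matrix $B$ may have any rank, $\Sigma_e$ may be singular, and eigenvalues may be repeated on either side of the gap.

Condition (A2) says exactly that $W$ is uniquely defined. It cannot be avoided by a choice of $W$. If $B=0$, $e\sim\mathcal{N}_q(0,I_q)$ and $k<q$, the law of $\tilde B$ is invariant under right multiplication by orthogonal matrices, and the limit in \eqref{eq:claim} is not.

The second half of (A1) follows from the first when the rows come from one sequence $x_1,x_2,\dots$. Indeed, convergence of $n^{-1}\sum_{t\le n}\|x_t\|^2$ forces $\|x_n\|^2=o(n)$, and hence $\max_{t\le n}\|x_t\|^2=o(n)$. Centring the rows preserves this bound. For arbitrary triangular arrays the condition cannot be dropped even for OLS: if $p=q=1$ and $X=(n/2)^{1/2}(1,-1,0,\dots,0)^\top$, then $n^{1/2}(\hat B-B)=(e_1-e_2)/\sqrt2$, which need not be Gaussian.

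When $X$ is centred, one may centre $Y$ too, as in \citep{tian}. This leaves $\hat B$ unchanged and subtracts $\bar e\bar e^\top=O_{\mathbb{P}}(n^{-1})$ from $S_Y$, where $\bar e=n^{-1}\sum_te_t$. It affects neither the theorem nor its proof.

\subsection{Relation to the published statement}\label{sec:relation}

The last step of \citep[Appendix A.1]{tian} discards $n^{1/2}\hat B(\hat W_k-W_k)$ because $\hat W_k$ is consistent. Consistency does not control this term, since it carries the factor $n^{1/2}$, and its limit is the second summand in \eqref{eq:limit}. Lemma 1 of \citep{tian} loses the cross term $B^\top Z+Z^\top B$ in the same way. The next result shows that the counterexample is typical.

\begin{proposition}[Validity of the published limit]\label{prop:iff}
Under the assumptions of Theorem~\ref{thm}(b) with $\mu=0$, statement \eqref{eq:claim} holds if and only if the second summand in \eqref{eq:limit} vanishes almost surely. When $\Sigma_e$ is positive definite, this happens if and only if $B=0$ or $k=q$.
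\end{proposition}

The correction also changes the comparison with OLS, whose limiting covariance is $\Sigma_e\otimes\Sigma_X^{-1}$. For isotropic noise, \eqref{eq:claim} would make the ratio of total variances equal to $k/q$.

\begin{proposition}[Variance relative to OLS]\label{prop:var}
Assume (A1) with $\Sigma_X=I_p$, and let $\bar x\to0$ and $e\sim\mathcal{N}_q(0,\sigma^2I_q)$ with $\sigma>0$. Suppose that $B$ has rank $k<q$, with nonzero singular values $\gamma_1\ge\dots\ge\gamma_k$. Then $BW_k=B$, (A2) holds, and
\[
\frac{\tr\Gamma}{\tr(\Sigma_e\otimes\Sigma_X^{-1})}=\frac kq+\Bigl(1-\frac kq\Bigr)\frac1p\sum_{i=1}^k\Bigl(1+\frac{\sigma^2}{\gamma_i^2}\Bigr).
\]
\end{proposition}

The proofs are in Appendices~\ref{app:iff} and~\ref{app:var}. In the setting of Proposition~\ref{prop:var}, LRPS has smaller total asymptotic variance than OLS precisely when $\sigma^2\sum_i\gamma_i^{-2}<p-k$. The gain can be large, but the ratio always exceeds $k/p$, however many responses there are. In the counterexample $\Gamma=\mathrm{diag}(1,2)$, against $I_2$ for OLS.

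\subsection{Other related work}\label{sec:other}

The map $\cL$ is the classical derivative of a spectral projection. It is usually obtained from a contour integral of the resolvent \citep[Chapter II]{kato}, and the corresponding limit theory for principal components is developed in \citep{anderson63,tyler}. Theorem~\ref{thm} could also be derived from that perturbation theory. Lemma~\ref{lem} below is thus not a new result. Its proof makes the first-order case of McWeeny's argument \citep{mcweeny} self-contained, with no resolvents, series, or choice of signs for eigenvectors.

The closest regression result we know is that of Tsukuda and Matsuura \citep[Theorem 3.2]{tsukuda}. It includes the limit law of the first eigenvector of the sample covariance of $Y$, for Gaussian errors and a rank-one $B$ aligned with the leading eigenvector of $\Sigma_e$. In that case their covariance agrees with the one of $\cL(B^\top Z+Z^\top B+U)v_1$. The cost of estimating a subspace also appears in the limit theory of reduced rank regression \citep{anderson99}, envelopes \citep{cook} and principal component regression \citep{li}.

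\section{Conclusions}\label{sec:conc}

Under the conditions of Theorem~\ref{thm}(b), the LRPS estimator is root-$n$ consistent for $BW_k$ and asymptotically Gaussian, as stated in \citep{tian}. Its covariance, however, must account for the estimated projection, and standard errors about $BW_k$ should be based on \eqref{eq:limit} or \eqref{eq:gamma}. The complexity bound in \citep{tian}, and the errors measured there on simulated and real data, do not rely on \eqref{eq:claim}. We have not treated a tie $d_k=d_{k+1}$, or dimensions that grow with $n$.

\appendix
\section{Proofs of the theoretical results}\label{app}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

We first linearise the projection. Both matrices in the lemma are allowed to move, which is why no rate of convergence is needed in (A1).

\begin{lemma}\label{lem}
Assume (A2). As the symmetric matrices $M$ and $N$ tend to $\Sigma$,
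\[
\Pi(M)\to W\qquad\text{and}\qquad \Pi(M)-\Pi(N)=\cL(M-N)+o(\|M-N\|).
\]
\end{lemma}

\begin{proof}
By compactness, along any sequence $M\to\Sigma$ the ordered orthonormal eigenbases of $M$ have a convergent subsequence. The limit is an ordered eigenbasis of $\Sigma$, and by (A2) its first $k$ vectors span the range of $W$. Hence $\Pi(M)\to W$.

Put $P=\Pi(M)$, $Q=\Pi(N)$, $\Delta=P-Q$ and $H=M-N$. From $MP=PM$, $NQ=QN$, $P^2=P$ and $Q^2=Q$ we get
\[
M\Delta-\Delta M=QH-HQ,\qquad P\Delta+\Delta Q=\Delta .
\]
Replace the factors $M$, $P$, $Q$ by their limits $\Sigma$, $W$, $W$. The error is $o(\rho)$, where $\rho=\|H\|+\|\Delta\|$. In the basis $v_1,\dots,v_q$, with $w_i=\mathbf{1}\{i\le k\}$, the identities become
\[
(d_i-d_j)\Delta_{ij}=(w_i-w_j)H_{ij}+o(\rho),\qquad (w_i+w_j-1)\Delta_{ij}=o(\rho).
\]
Use the first when $w_i\ne w_j$, in which case $d_i\ne d_j$, and the second when $w_i=w_j$. This gives $\Delta=\cL(H)+o(\rho)$. In particular $\rho\le\|H\|+\|\cL(H)\|+o(\rho)$, so $\rho=O(\|H\|)$.
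\end{proof}

Next, set
\[
Z_n=n^{-1/2}\sum_{t=1}^nx_te_t^\top,\qquad U_n=n^{-1/2}\sum_{t=1}^n(e_te_t^\top-\Sigma_e).
\]
Under the assumptions of (b), $(Z_n,U_n)\tod(Z,U)$, by the usual argument for weighted sums (compare \citep[Section 2.8]{vdv}). Indeed, the covariances of $(Z_n,U_n)$ are those in \eqref{eq:cov} with $S_X,\bar x$ in place of $\Sigma_X,\mu$, so they converge. A fixed linear functional of $(Z_n,U_n)$ has the form $\sum_ta_{nt}^\top\xi_t$, where the vectors $\xi_t=(e_t,\vect(e_te_t^\top-\Sigma_e))$ are i.i.d., centred and square integrable. By (A1), $\sum_t\|a_{nt}\|^2=O(1)$ and $m_n=\max_t\|a_{nt}\|\to0$. So for every $\varepsilon>0$,
\[
\sum_t\mathbb{E}\bigl[(a_{nt}^\top\xi_t)^2\,\mathbf{1}\{|a_{nt}^\top\xi_t|>\varepsilon\}\bigr]\le O(1)\,\mathbb{E}\bigl[\|\xi_1\|^2\,\mathbf{1}\{m_n\|\xi_1\|>\varepsilon\}\bigr]\to0 .
\]
Lindeberg's theorem and the Cram\'er--Wold device give the claim. Taking $\xi_t=e_t$ instead shows that $Z_n\tod Z$, with $\vect Z\sim\mathcal{N}_{pq}(0,\Omega)$, under the assumptions of (a) alone.

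Model \eqref{eq:model} gives the exact identities
\[
n^{1/2}(\hat B-B)=S_X^{-1}Z_n,\qquad n^{1/2}(S_Y-\Sigma_y)=B^\top Z_n+Z_n^\top B+U_n=:H_n .
\]
Since $Z_n=O_{\mathbb{P}}(1)$, and $n^{-1/2}U_n\topr0$ by the law of large numbers, we have $S_Y\topr\Sigma$. Lemma~\ref{lem} gives $\hat W_k\topr W$, and so
\[
n^{1/2}(\tilde B-B\hat W_k)=S_X^{-1}Z_n\hat W_k\tod\Sigma_X^{-1}ZW .
\]
The vectorised limit is $F\vect Z$, which has covariance $F\Omega F=\Gamma_0$. This proves (a).

In (b) we have $H_n=O_{\mathbb{P}}(1)$. Lemma~\ref{lem} with $M=S_Y$ and $N=\Sigma_y$ then yields
\begin{align*}
n^{1/2}(\tilde B-BW_k)&=S_X^{-1}Z_n\hat W_k+B\,n^{1/2}(\hat W_k-W_k)\\
&=\Sigma_X^{-1}Z_nW+B\cL(H_n)+o_{\mathbb{P}}(1).
\end{align*}
The leading term is a fixed linear function of $(Z_n,U_n)$, so \eqref{eq:limit} follows.

Finally, $v_i^\top(B^\top Z+Z^\top B)v_j=c_{ij}^\top\vect Z$, so the vectorised limit in \eqref{eq:limit} is
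\begin{equation}\label{eq:vec}
F\vect Z+\bigl[K\vect Z+\vect\{B\cL(U)\}\bigr].
\end{equation}
If $\mu=0$, then $Z$ and $U$ are independent by \eqref{eq:cov}, and \eqref{eq:gamma} follows. \qed

\subsection{Proof of Proposition~\ref{prop:iff}}\label{app:iff}

If the second summand in \eqref{eq:limit} vanishes, then \eqref{eq:limit} is \eqref{eq:claim}. Conversely, \eqref{eq:claim} forces $\Gamma=F\Omega F$, and then
\[
0=\tr\{\Omega(\Gamma-F\Omega F)\}=2\tr\{(\Omega F\Omega)K\}+\|\Omega^{1/2}K\Omega^{1/2}\|^2+\tr(\Omega R).
\]
A product of two positive semi-definite matrices has nonnegative trace, so all three terms are zero. From the middle one, $K^{1/2}\Omega^{1/2}=0$. Thus $K\Omega=0$ and $R=\Gamma-F\Omega F=0$. The bracket in \eqref{eq:vec} has mean zero and covariance $K\Omega K+R=0$, so it vanishes almost surely.

If $\Sigma_e$ is positive definite, then $\Omega$ is invertible and $K\Omega=0$ gives $K=0$. Hence $B(v_iv_j^\top+v_jv_i^\top)=0$ for all $i\le k<j$. Multiplying on the right by $v_j$ and by $v_i$ gives $Bv_i=Bv_j=0$, so $B=0$ unless $k=q$. Conversely, the second summand is zero if $B=0$, and also if $k=q$, when $\cL=0$. \qed

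\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}

Whenever $S_X$ is invertible, the first $k$ eigenvectors of $\Sigma_y=B^\top S_XB+\sigma^2I_q$ span the row space of $B$, so $BW_k=B$. Since $\Sigma=B^\top B+\sigma^2I_q$, for $i\le k<j$ we have $d_i-d_j=\gamma_i^2>0$, $Bv_j=0$ and $c_{ij}=v_j\otimes Bv_i$. The vectors $c_{ij}/\gamma_i$ are orthonormal and lie in the kernel of $F=W\otimes I_p$. Thus $F+K$ is an orthogonal projection of rank $pk+k(q-k)$. Moreover,
\[
\tr R=\sum_{i\le k<j}\frac{\|c_{ij}\|^2}{\gamma_i^4}\operatorname{Var}\{(v_i^\top e)(v_j^\top e)\}=(q-k)\sum_{i=1}^k\frac{\sigma^4}{\gamma_i^2}.
\]
As $\Omega=\sigma^2I_{pq}$, equation \eqref{eq:gamma} gives $\tr\Gamma=\sigma^2\{pk+k(q-k)\}+\tr R$. Dividing by $\sigma^2pq$ completes the proof. \qed

\end{document}
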